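\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,titlesec}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\titleformat*{\paragraph}{\scshape}

\theoremstyle{plain}
\newtheorem{asn}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\avar}{aVar}
\DeclareMathOperator{\abias}{aBias}
\DeclareMathOperator{\ci}{CI}

\begin{document}

\title{A Short Proof of the Double Robustness\\ of Local Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Montiel Olea, Plagborg-M{\o}ller, Qian, and Wolf showed that when a
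vector autoregression (VAR) is misspecified by moving average terms of order
$T^{-\zeta}$, the local projection (LP) estimator has bias of order only
$T^{-2\zeta}$. We give a short, self-contained proof. After a triangular change
of regressors, the theorem can be read off the first-order expansion of least
squares, whose bias term equals the change in the true impulse response. The
same expansion delivers the bias of the VAR estimator. The formula for the
worst-case VAR bias then follows from Pythagoras' theorem and the
Cauchy-Schwarz inequality, without evaluating either estimator's variance. We
add no assumptions, and our remainder bounds are slightly sharper than the
original ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Macroeconomists usually estimate an impulse response either by iterating on a
fitted vector autoregression (VAR) or by running the local projection (LP) of
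\citet{Jorda2005}. The second method has long been thought to be the safer one
when the dynamics are misspecified. \citet*{MPQW}, henceforth MPQW, turned this
belief into a theorem.\footnote{The numbering of their results refers to the
version dated January 12, 2026, and its supplement.} Suppose a structural VAR
is perturbed by moving average (MA) terms of order $T^{-\zeta}$, where $T$ is
the sample size. Then the VAR estimator has bias of order $T^{-\zeta}$, whereas
the bias of LP is of order $T^{-2\zeta}$, so the usual LP confidence interval
is valid for every $\zeta>1/4$. Moreover, the largest possible squared bias of
the VAR is proportional to the variance it saves relative to LP.

This paper gives a simpler proof of the LP theorem and of the two companion
results on VARs. The original proof of the LP theorem partials out the controls
in the sample and then compares the estimated first-stage residual with the
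true shock, one cross moment at a time. It rests on seven lemmas, and the VAR
expansion takes four more. The worst-case bias is found by evaluating the two
asymptotic variances and an infinite sum of traces in closed form, and checking
that the answers match.

We proceed differently at each of these stages. For LP, we note that the model
is an exact structural VAR in the \emph{contaminated} shocks, meaning the true
shocks plus the MA terms. Using these as regressors does not change the LP
estimate, and it makes the limiting second-moment matrix of the regressors
block diagonal. The textbook linearization of least squares then gives the
theorem, because its bias term for the last coefficient is precisely the MA
part of the true impulse response. No first-stage residual appears. Two lemmas,
each proved in a few lines, serve for both LP and VAR.

For the worst-case bias, we show that the VAR influence function is obtained
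from the LP influence function by projecting a vector of past shocks on the
lagged data. The variance saved by the VAR is the squared length of the
projection residual. The VAR bias is, up to sign, the inner product of the same
residual with the MA term. The worst-case formula is therefore the
Cauchy-Schwarz inequality.

The results are proved in their original generality: any $\zeta>0$, any
absolutely summable MA polynomial, any number of shocks, and any position of
the shock of interest in the recursive ordering. The two expansions allow for
conditional heteroskedasticity, as in the supplement to MPQW.

\paragraph{Literature.}
The results are due to MPQW, apart from minor sharpenings noted below. Our
contribution is the proof. The local misspecification framework is that of
\citet{Schorfheide2005}. That paper and \citet{GCS2025} expand direct and
iterated reduced-form estimators when $\zeta=1/2$, and \citet{Li2024} compare
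LP and VAR in a small example. \citet{NB2026} extend the analysis of MPQW to LPs
with more lags than the VAR, assuming $\zeta>1/4$ and more than four moments.
\citet{GWX2026} obtain misspecification-robust inference for overidentified LPs,
uniformly over persistence, with mixing shocks that have more than eight
moments. We do not address those extensions. MPQW relate their theorem to the
double robustness of partially linear regression \citep{Chernozhukov2018}; our
proof does not use that theory.

Several of our tools are borrowed. Rotating regressors in a proof is familiar
from \citet{SSW1990}, and \citet{MOPM2021} rewrite a lag-augmented LP as a
regression on the innovation in a correctly specified VAR. We apply their
device to the contaminated innovation. Shifting the time index to turn the LP
score into a martingale difference follows \citet{Xu2026}. Reducing second
moments of linear processes to martingale differences is classical
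\citep[see][]{PS1992}. The equality of LP and VAR on impact is Lemma E.5 of
MPQW, which we reprove. The projection formula \eqref{eqn:wbar} appears in
their proof of Corollary 3.2, where it is applied only when the projection
residual is zero; we keep the residual and base the whole comparison on it. The
variance decomposition is an instance of that in \citet{Hausman1978}. Finally,
bounding local bias by Cauchy-Schwarz is standard \citep{AGS2020,AK2021,BW2022},
and MPQW do so too. What we remove is the calculation that identifies the bound
with a difference of variances.

\paragraph{Outline.}
Section \ref{sec:framework} recalls the setting. Section \ref{sec:asy} presents
the two expansions and what they imply for coverage, and Section
\ref{sec:worst} treats the worst case. Section \ref{sec:conc} sums up. Appendix
\ref{app:joint} covers several impulse responses at once. Appendix
\ref{app:proofs} contains the deferred proofs, and Appendix \ref{app:lemmas}
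the two lemmas.

\paragraph{Notation.}
Limits are taken as $T\to\infty$ with the parameters and the horizon held
fixed. We write
\[
\tau\equiv T^{-\zeta},\qquad \eta\equiv \tau+T^{-1/2},\qquad
E_T[f_t]\equiv \frac1T\sum_{t=1}^T f_t,
\]
so that $O_p(\eta^2)=O_p(T^{-2\zeta}+T^{-1})$. Adding or dropping a fixed
number of terms with bounded first absolute moments changes a sample average by
$O_p(T^{-1})$, and we absorb such end effects in $O_p(\eta^2)$. The norm
$\|\cdot\|$ is the Frobenius norm, $e_k$ is the $k$-th unit vector of
conformable dimension, $H_k$ is the $k$-th column of $H$, and $f_{1:j,t}$
collects the first $j$ entries of a vector $f_t$. Empty sums are zero.

\section{Framework}
\label{sec:framework}

We use the model and estimators of MPQW, writing $(i,j)$ for their $(i^*,j^*)$.

\subsection{Model and assumptions}

The $n$-dimensional data $y_t$ are driven by $m$ shocks $\varepsilon_t$
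according to
\begin{equation}\label{eqn:model}
y_t=Ay_{t-1}+Hu_t,\qquad u_t\equiv\varepsilon_t+\tau v_t,\qquad
v_t\equiv\alpha(L)\varepsilon_t=\sum_{\ell=1}^\infty\alpha_\ell\varepsilon_{t-\ell}.
\end{equation}
We call $u_t$ the contaminated shock. Fix a response variable $i\le n$, a shock
$j\le\min\{m,n\}$, and a horizon $h\ge0$. The target is the impulse response
\begin{equation}\label{eqn:theta}
\theta_{h,T}\equiv e_i'A^hH_j+\tau\sum_{\ell=1}^h e_i'A^{h-\ell}H\alpha_\ell e_j.
\end{equation}

\begin{asn}\label{asn:model}
The data are the stationary solution of \eqref{eqn:model}, where:
\begin{enumerate}[i)]
\item $\varepsilon_t$ is a strictly stationary martingale difference sequence
with non-singular variance $D=\diag(\sigma_1^2,\dots,\sigma_m^2)$ and
$E\|\varepsilon_t\|^4<\infty$. The autocovariances of
$\varepsilon_t\otimes\varepsilon_t$ are absolutely summable.
\item The spectral radius of $A$ is less than 1.
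\item The top $j$ rows of $H$ equal $(\tilde H,0)$, with $\tilde H$ a
$j\times j$ unit lower triangular matrix.
\item The process $\tilde y_t\equiv\sum_{s\ge0}A^sH\varepsilon_{t-s}$ has
non-singular variance $S$.
\item $\sum_{\ell\ge1}\|\alpha_\ell\|<\infty$ and $\zeta>0$.
\end{enumerate}
\end{asn}

Parts (ii)--(v) are the conditions of MPQW. Part (i) holds under their baseline
assumption of i.i.d.\ shocks with independent components and four moments. It
also holds under their heteroskedastic Assumption C.1, which requires
$\sum_{k,\ell\ge1}\|\cov(\varepsilon_t\otimes\varepsilon_t,
\varepsilon_{t-k}\otimes\varepsilon_{t-\ell})\|<\infty$; we need only the terms
with $k=\ell$. Since $HDH'$ may be singular, VARs with several lags are covered
through the companion form.

Call a process \emph{linear} if it equals
$\sum_{k\in\mathbb Z}F_k\varepsilon_{t-k}$ for absolutely summable matrices
$F_k$ that do not depend on $T$. Then
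\begin{equation}\label{eqn:split}
y_t=\tilde y_t+\tau\dot y_t,\qquad \dot y_t\equiv\sum_{s\ge0}A^sHv_{t-s},
\end{equation}
and $v_t$, $\tilde y_t$, and $\dot y_t$ are linear, because $\|A^s\|$ decays
geometrically.

\subsection{Estimators}

Each regression uses all dates at which its variables are
observed.\footnote{Both estimators are smooth functions of sample second
moments near the limits of those moments. Other conventions for the first and
last few observations therefore change them by $O_p(T^{-1})$.}
\begin{enumerate}[1.]
\item The \emph{LP} estimator $\hat\beta_h$ is the last coefficient in the
least-squares regression of $y_{i,t+h}$ on $(y_{t-1}',y_{1:j,t}')'$, that is,
the coefficient on $y_{j,t}$.
\item The \emph{VAR} estimator is $\hat\delta_h\equiv e_i'\hat A^h\hat\nu$.
Here $\hat A$ is the coefficient matrix in the regression of $y_t$ on
$y_{t-1}$, the residuals have sample second-moment matrix
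$\hat\Sigma=\hat C\hat C'$ with $\hat C$ lower triangular, and
$\hat\nu\equiv\hat Ce_j/\hat C_{jj}$.
\end{enumerate}

\section{Two estimators, one expansion}
\label{sec:asy}

This section states the expansions of the two estimators, puts them in a common
form, and deduces the coverage of the usual confidence intervals.

\subsection{Large-sample representations}

\paragraph{Local projections.}
The main result is Proposition 3.1 of MPQW. Their remainder is
$O_p(T^{-2\zeta})+o_p(T^{-1/2})$, which the one below implies.

\begin{prop}\label{thm:lp}
If Assumption \ref{asn:model} holds, then
\[
\hat\beta_h-\theta_{h,T}
=\sigma_j^{-2}\,e_i'E_T[\xi_{h,t}\varepsilon_{j,t}]+O_p(T^{-2\zeta}+T^{-1}),
\]
where
\begin{equation}\label{eqn:xi}
\xi_{h,t}\equiv\sum_{k=j+1}^mA^hH_k\varepsilon_{k,t}
+\sum_{\ell=1}^hA^{h-\ell}H\varepsilon_{t+\ell}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:lp}.
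\end{proof}

To see why there is no term of order $\tau$, consider any regression whose
error is perturbed by a term $\tau\rho_t$. To first order, the coefficients
move by $\tau$ times the coefficients in the population regression of $\rho_t$
on the \emph{unperturbed} regressors (Lemma \ref{lem:ols}). For LP we may take
these regressors to be
$\tilde y_{t-1},\varepsilon_{1,t},\dots,\varepsilon_{j,t}$, which are mutually
uncorrelated. The last coefficient thus moves by
$\tau E[\rho_t\varepsilon_{j,t}]/\sigma_j^2$. This is the effect that
$\varepsilon_{j,t}$ has on the outcome through the MA terms, and that effect is
part of $\theta_{h,T}$.

\paragraph{VARs.}
The same lemma gives Proposition 3.2 of MPQW, whose remainder
$o_p(T^{-\zeta}+T^{-1/2})$ is again implied by ours.

\begin{prop}\label{thm:var}
If Assumption \ref{asn:model} holds, then
\begin{align*}
\hat\delta_h-\theta_{h,T}
&=\tr\{S^{-1}\Psi_hHE_T[\varepsilon_t\tilde y_{t-1}']\}
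+\sigma_j^{-2}e_i'A^hE_T[\xi_{0,t}\varepsilon_{j,t}]\\
&\quad+T^{-\zeta}\abias(\hat\delta_h)+O_p(T^{-2\zeta}+T^{-1}),
\end{align*}
where $\Psi_h\equiv\sum_{\ell=1}^hA^{\ell-1}H_je_i'A^{h-\ell}$ and
\begin{equation}\label{eqn:bias}
\abias(\hat\delta_h)\equiv
\tr\Big\{S^{-1}\Psi_hH\sum_{\ell=1}^\infty\alpha_\ell DH'(A')^{\ell-1}\Big\}
-\sum_{\ell=1}^he_i'A^{h-\ell}H\alpha_\ell e_j.
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:var}.
\end{proof}

\paragraph{A common form.}
Define a scalar that depends only on current shocks and an $m$-vector that
depends only on past shocks:
\[
\kappa_t\equiv\sigma_j^{-2}e_i'A^h\xi_{0,t}\varepsilon_{j,t},\qquad
w_t\equiv\sigma_j^{-2}\sum_{\ell=1}^hH'(A')^{h-\ell}e_i\,\varepsilon_{j,t-\ell}.
\]
Split $w_t$ into its linear projection on $\tilde y_{t-1}$ and a residual:
\[
\bar w_t\equiv E[w_t\tilde y_{t-1}']S^{-1}\tilde y_{t-1},\qquad
d_t\equiv w_t-\bar w_t.
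\]
None of these objects depends on $\alpha(L)$.

\begin{cor}\label{thm:common}
If Assumption \ref{asn:model} holds, then
$\abias(\hat\delta_h)=-E[d_t'v_t]$, and
\begin{align*}
\hat\beta_h-\theta_{h,T}&=E_T[\kappa_t+w_t'\varepsilon_t]+O_p(\eta^2),\\
\hat\delta_h-\theta_{h,T}&=E_T[\kappa_t+\bar w_t'\varepsilon_t]
+\tau\abias(\hat\delta_h)+O_p(\eta^2).
\end{align*}
\end{cor}
\begin{proof}
See Appendix \ref{app:common}.
\end{proof}

So LP weights the current shock by $w_t$, while the VAR uses only the part of
$w_t$ that can be recovered from the lags it includes. All first-order
differences between the estimators come from the discarded part $d_t$.

\subsection{Coverage and the Hausman test}
\label{sec:coverage}

From here on the shocks are i.i.d., as in the corresponding results of MPQW,
though we do not need their components to be independent. Then $\kappa_t$ is a
mean-zero function of $\varepsilon_t$, while $(w_t,\bar w_t)$ has mean zero and
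is a function of past shocks. Any linear combination $\phi_t$ of $\kappa_t$,
$w_t'\varepsilon_t$, and $\bar w_t'\varepsilon_t$ is therefore a stationary
ergodic martingale difference sequence with finite variance. For every such
sequence, $\sqrt TE_T[\phi_t]$ converges in distribution to $N(0,E[\phi_t^2])$
\citep{Billingsley1961}. The leading stochastic terms of the two estimators
thus have asymptotic variances
\[
\avar(\hat\beta_h)=E[(\kappa_t+w_t'\varepsilon_t)^2],\qquad
\avar(\hat\delta_h)=E[(\kappa_t+\bar w_t'\varepsilon_t)^2].
\]
Since $\varepsilon_t$ is independent of the past, $E[d_t]=0$, and
$E[d_t\bar w_t']=0$, we have
\[
E[(\kappa_t+\bar w_t'\varepsilon_t)\,\varepsilon_t'd_t]
=E[\kappa_t\varepsilon_t']E[d_t]+E[\bar w_t'Dd_t]=0.
\]
Pythagoras' theorem now gives
\begin{equation}\label{eqn:gap}
V\equiv\avar(\hat\beta_h)-\avar(\hat\delta_h)
=E[(d_t'\varepsilon_t)^2]=E[d_t'Dd_t].
\end{equation}

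Let $z$ be the $1-a/2$ quantile of $Z\sim N(0,1)$, and set
$r(b)\equiv P(|Z+b|>z)$, an even function that increases in $|b|$. Let
$\ci(\hat\beta_h)$ be the interval with endpoints
$\hat\beta_h\pm z\{\avar(\hat\beta_h)/T\}^{1/2}$, and define
$\ci(\hat\delta_h)$ likewise. The Hausman test rejects when
$\sqrt T|\hat\beta_h-\hat\delta_h|>z\sqrt V$. The next result contains
Corollary 3.1 and Proposition 3.3 of MPQW.\footnote{They leave the condition
$\avar(\hat\beta_h)>0$ implicit. Without it the LP interval is a single point.}

\begin{cor}\label{thm:coverage}
Let Assumption \ref{asn:model} hold with i.i.d.\ shocks and $\zeta>1/4$.
\begin{enumerate}[i)]
\item If $\avar(\hat\beta_h)>0$, then
$P(\theta_{h,T}\in\ci(\hat\beta_h))\to1-a$.
\item If $\avar(\hat\delta_h)>0$, then
$P(\theta_{h,T}\in\ci(\hat\delta_h))=1-r(T^{1/2-\zeta}b_h)+o(1)$, where
$b_h\equiv\abias(\hat\delta_h)/\avar(\hat\delta_h)^{1/2}$.
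\item If $V>0$, the Hausman test rejects with probability
$r(T^{1/2-\zeta}\abias(\hat\delta_h)/\sqrt V)+o(1)$.
\end{enumerate}
\end{cor}
\begin{proof}
As $\zeta>1/4$, we have $\sqrt T\eta^2\to0$. Apply Corollary \ref{thm:common}
and the central limit theorem with $\phi_t$ equal to
$\kappa_t+w_t'\varepsilon_t$, $\kappa_t+\bar w_t'\varepsilon_t$, and
$-d_t'\varepsilon_t$. The standardized versions of $\hat\beta_h-\theta_{h,T}$,
$\hat\delta_h-\theta_{h,T}$, and $\hat\delta_h-\hat\beta_h$ are then
asymptotically standard normal once we subtract $0$, $T^{1/2-\zeta}b_h$, and
$T^{1/2-\zeta}\abias(\hat\delta_h)/\sqrt V$, respectively. The claims follow
because distribution functions with a continuous limit converge uniformly.
\end{proof}

\section{The VAR under a bound on misspecification}
\label{sec:worst}

We now hold $(A,H,D)$ fixed and let $\alpha(L)$ vary. Following MPQW, we measure
its size by
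\[
\|\alpha\|_D^2\equiv\sum_{\ell=1}^\infty\tr\{D\alpha_\ell'D^{-1}\alpha_\ell\}
=E[v_t'D^{-1}v_t].
\]
Extrema below are over absolutely summable $\alpha(L)$ with
$\|\alpha\|_D\le M$, for a given $M>0$.

\subsection{Worst-case bias}

The following is Proposition 4.1 of MPQW.

\begin{prop}\label{thm:worst}
Let Assumption \ref{asn:model} hold with i.i.d.\ shocks. Then
\[
\max_{\|\alpha\|_D\le M}|\abias(\hat\delta_h)|
=M\sqrt{\avar(\hat\beta_h)-\avar(\hat\delta_h)}.
\]
If $\avar(\hat\delta_h)>0$, the maximum of $|b_h|$ is therefore
$M\{\avar(\hat\beta_h)/\avar(\hat\delta_h)-1\}^{1/2}$.
\end{prop}
\begin{proof}
By Corollary \ref{thm:common}, Cauchy-Schwarz, and \eqref{eqn:gap},
\[
|\abias(\hat\delta_h)|=|E[d_t'v_t]|
\le E[d_t'Dd_t]^{1/2}\,E[v_t'D^{-1}v_t]^{1/2}\le M\sqrt V.
\]
If $V=0$ we are done. Otherwise equality holds at $v_t=MDd_t/\sqrt V$. This
choice has the form $\alpha(L)\varepsilon_t$ with $\|\alpha\|_D=M$, since $d_t$
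is a linear process that involves only shocks dated before $t$.
\end{proof}

The least favorable misspecification is thus a rescaling of the residual $d_t$
itself. We also see that three properties are equivalent: the VAR has zero
asymptotic bias for every $\alpha(L)$; it has the same asymptotic variance as
LP; and $d_t=0$. The last holds when
$\varepsilon_{j,t-1},\dots,\varepsilon_{j,t-h}$ are linear functions of
$\tilde y_{t-1}$, which is the long-lag condition in Corollary 3.2 of MPQW.

\subsection{Worst-case coverage}

Their Corollary 4.3 follows at once.

\begin{cor}
Let Assumption \ref{asn:model} hold with i.i.d.\ shocks, $\zeta=1/2$, and
$\avar(\hat\delta_h)>0$. Then
\[
\min_{\|\alpha\|_D\le M}\ \lim_{T\to\infty}P(\theta_{h,T}\in\ci(\hat\delta_h))
=1-r\Big(M\sqrt{\avar(\hat\beta_h)/\avar(\hat\delta_h)-1}\Big).
\]
\end{cor}
\begin{proof}
By Corollary \ref{thm:coverage} the limit is $1-r(b_h)$, which decreases in
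$|b_h|$. Now apply Proposition \ref{thm:worst}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The proof traces the findings of MPQW to two facts.
\begin{enumerate}[1.]
\item LP is a regression on a contaminated shock. To first order,
misspecification shifts its coefficient by exactly the amount that it shifts
the true impulse response.
\item The VAR replaces the weight $w_t$ by its projection on the included lags.
The projection residual determines both the variance that is saved and the bias
that is risked.
\end{enumerate}
Serial independence entered only through Section \ref{sec:coverage}. Under
conditional heteroskedasticity the worst-case bias still equals
$M\,E[d_t'Dd_t]^{1/2}$, by the same argument, but our derivation of
\eqref{eqn:gap} no longer applies.

\appendix

\section{Several impulse responses}
\label{app:joint}

Take finitely many triples $(i,j,h)$ and stack the corresponding estimators in
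vectors $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\delta}$. Let
$\mathbf V\equiv\avar(\hat{\boldsymbol\beta})-\avar(\hat{\boldsymbol\delta})$
be the difference of their asymptotic variance matrices. We recover Proposition
C.2 of MPQW.

\begin{prop}
Let Assumption \ref{asn:model} hold for each triple, with i.i.d.\ shocks. For
any conformable matrix $R$,
\[
\max_{\|\alpha\|_D\le M}\|R\abias(\hat{\boldsymbol\delta})\|^2
=M^2\lambda_{\max}(R\mathbf VR').
\]
\end{prop}
\begin{proof}
For any vector $c$, the estimators $c'\hat{\boldsymbol\beta}$ and
$c'\hat{\boldsymbol\delta}$ satisfy Corollary \ref{thm:common} with
$\kappa_t,w_t,\bar w_t,d_t$ replaced by the corresponding linear combinations.
The derivations of \eqref{eqn:gap} and Proposition \ref{thm:worst} apply
unchanged, so the maximum of $\{c'\abias(\hat{\boldsymbol\delta})\}^2$ is
$M^2c'\mathbf Vc$. Put $c=R'q$, maximize over unit vectors $q$, and interchange
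the two maxima.
\end{proof}

\section{Proofs}
\label{app:proofs}

The two lemmas used here are stated and proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Proposition \ref{thm:lp}}
\label{app:lp}

Let $x_t\equiv(y_{t-1}',u_{1:j,t}')'$. By Assumption \ref{asn:model}(iii),
$y_{1:j,t}$ equals $\tilde Hu_{1:j,t}$ plus a linear function of $y_{t-1}$. The
LP regressors therefore equal $\Gamma x_t$ with $\Gamma$ unit lower triangular.
Regressing on $x_t$ instead multiplies the coefficient matrix on the right by
$\Gamma$, which leaves its last column unchanged. Hence $\hat\beta_h$ is entry
$i$ of the last column of $\hat B$, the coefficient matrix in the regression of
$y_{t+h}$ on $x_t$.

Iterating \eqref{eqn:model} gives
\[
y_{t+h}=\underbrace{A^{h+1}y_{t-1}+\sum_{k=1}^jA^hH_ku_{k,t}}_{\equiv\,Bx_t}
+\underbrace{\sum_{k=j+1}^mA^hH_ku_{k,t}
+\sum_{\ell=1}^hA^{h-\ell}Hu_{t+\ell}}_{=\,\xi_{h,t}+\tau\rho_t},
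\]
where $\rho_t$ is \eqref{eqn:xi} with $v$ in place of $\varepsilon$. By
\eqref{eqn:split}, $x_t=\tilde x_t+\tau\dot x_t$ with
$\tilde x_t=(\tilde y_{t-1}',\varepsilon_{1:j,t}')'$ and
$\dot x_t=(\dot y_{t-1}',v_{1:j,t}')'$. These involve only
$\varepsilon_{1:j,t}$ and shocks dated before $t$, so they are uncorrelated
with $\xi_{h,t}$. Also, $\var(\tilde x_t)=\diag(S,\sigma_1^2,\dots,\sigma_j^2)$.
Lemma \ref{lem:ols} applies, and the last column of $\hat B$ equals
\[
A^hH_j+\tau\sigma_j^{-2}E[\rho_t\varepsilon_{j,t}]
+\sigma_j^{-2}E_T[\xi_{h,t}\varepsilon_{j,t}]+O_p(\eta^2).
\]
Finally, $E[v_t\varepsilon_{j,t}]=0$ and
$E[v_{t+\ell}\varepsilon_{j,t}]=\sigma_j^2\alpha_\ell e_j$ for $\ell\ge1$. The
first two terms thus sum to
$A^hH_j+\tau\sum_{\ell=1}^hA^{h-\ell}H\alpha_\ell e_j$, whose entry $i$ is
$\theta_{h,T}$. \qed

\subsection{Proof of Proposition \ref{thm:var}}
\label{app:var}

Lemma \ref{lem:ols}, applied to $y_t=Ay_{t-1}+H\varepsilon_t+\tau Hv_t$, gives
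\begin{equation}\label{eqn:A}
\hat A-A=H\big(E_T[\varepsilon_t\tilde y_{t-1}']
+\tau E[v_t\tilde y_{t-1}']\big)S^{-1}+O_p(\eta^2),
\end{equation}
where $E[v_t\tilde y_{t-1}']=\sum_{\ell\ge1}\alpha_\ell DH'(A')^{\ell-1}$.

Next, let $C_1$ consist of the first $j$ columns of $\hat C$, and let $C_{11}$
be its top $j\times j$ block. The first $j$ columns of $\hat\Sigma$ are
$C_1C_{11}'$. With probability approaching 1 the LP regressors have full rank,
and then, by the Frisch-Waugh theorem, the coefficient on $y_{1:j,t}$ in the
regression of $y_t$ on $(y_{t-1}',y_{1:j,t}')'$ is
$C_1C_{11}'(C_{11}C_{11}')^{-1}=C_1C_{11}^{-1}$. As $C_{11}$ is lower
triangular, the last column of this matrix is $\hat\nu$. So $\hat\nu$ is the
vector of horizon-0 LP estimates, and Proposition \ref{thm:lp} gives
\begin{equation}\label{eqn:nu}
\hat\nu-H_j=\sigma_j^{-2}E_T[\xi_{0,t}\varepsilon_{j,t}]+O_p(\eta^2).
\end{equation}

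Both \eqref{eqn:A} and \eqref{eqn:nu} are $O_p(\eta)$ by Lemma
\ref{lem:moments}. Hence
$\hat A^h=A^h+\sum_{\ell=1}^hA^{h-\ell}(\hat A-A)A^{\ell-1}+O_p(\eta^2)$, and
\[
\hat\delta_h=e_i'A^hH_j+\tr\{\Psi_h(\hat A-A)\}+e_i'A^h(\hat\nu-H_j)+O_p(\eta^2).
\]
Substitute \eqref{eqn:A} and \eqref{eqn:nu}, and subtract \eqref{eqn:theta}. \qed

\subsection{Proof of Corollary \ref{thm:common}}
\label{app:common}

By \eqref{eqn:xi}, the summand in Proposition \ref{thm:lp} is
$\kappa_t+\sigma_j^{-2}\sum_{\ell=1}^he_i'A^{h-\ell}H
\varepsilon_{t+\ell}\varepsilon_{j,t}$. Moving the $\ell$-th term back $\ell$
periods turns this into $\kappa_t+w_t'\varepsilon_t$ and changes the average by
$O_p(T^{-1})$. This proves the LP formula.

For the VAR,
$E[\varepsilon_{j,t-\ell}\tilde y_{t-1}']=\sigma_j^2H_j'(A')^{\ell-1}$ implies
\begin{equation}\label{eqn:wbar}
\bar w_t=H'\Psi_h'S^{-1}\tilde y_{t-1},
\end{equation}
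so $\bar w_t'f=\tr\{S^{-1}\Psi_hHf\tilde y_{t-1}'\}$ for any $m$-vector $f$.
Taking $f=\varepsilon_t$ shows that the stochastic terms in Proposition
\ref{thm:var} sum to $E_T[\kappa_t+\bar w_t'\varepsilon_t]$. Taking $f=v_t$
shows that the trace in \eqref{eqn:bias} is $E[\bar w_t'v_t]$. The sum
subtracted from it is $E[w_t'v_t]$, because
$E[v_t\varepsilon_{j,t-\ell}]=\sigma_j^2\alpha_\ell e_j$. \qed

\section{Lemmas}
\label{app:lemmas}

Both lemmas use only Assumption \ref{asn:model}(i) and $\zeta>0$.

\begin{lem}\label{lem:moments}
If $f_t$ and $g_t$ are linear, then
$E_T[f_tg_t']=E[f_tg_t']+O_p(T^{-1/2})$.
\end{lem}
\begin{proof}
Let $\Delta_{k\ell}\equiv E_T[\varepsilon_{t-k}\varepsilon_{t-\ell}']
-E[\varepsilon_{t-k}\varepsilon_{t-\ell}']$. If $k\ne\ell$, the summands are
martingale differences in $t$, so
$T\,E\|\Delta_{k\ell}\|^2\le E\|\varepsilon_t\|^4$. If $k=\ell$, stationarity
gives $T\,E\|\Delta_{k\ell}\|^2\le\sum_{s\in\mathbb Z}
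|\tr\cov(\varepsilon_0\otimes\varepsilon_0,\varepsilon_s\otimes\varepsilon_s)|
<\infty$. Thus every $\Delta_{k\ell}$ has $L^2$ norm at most $KT^{-1/2}$, for a
single constant $K$.

The series $f_t=\sum_kF_k\varepsilon_{t-k}$ and
$g_t=\sum_\ell G_\ell\varepsilon_{t-\ell}$ converge absolutely in $L^4$, so
$E_T[f_tg_t']-E[f_tg_t']=\sum_{k,\ell}F_k\Delta_{k\ell}G_\ell'$ in $L^2$. By
the triangle inequality, this has $L^2$ norm at most
$KT^{-1/2}\sum_k\|F_k\|\sum_\ell\|G_\ell\|$.
\end{proof}

\begin{lem}\label{lem:ols}
Suppose $Y_t=Bx_t+\xi_t+\tau\rho_t$ and $x_t=\tilde x_t+\tau\dot x_t$, where
$\xi_t,\rho_t,\tilde x_t,\dot x_t$ are linear, $\xi_t$ is uncorrelated with
$\tilde x_t$ and $\dot x_t$, and $Q\equiv\var(\tilde x_t)$ is non-singular.
Then the least-squares coefficient $\hat B$ of $Y_t$ on $x_t$ is unique with
probability approaching 1, and
\[
\hat B-B=\big(E_T[\xi_t\tilde x_t']+\tau E[\rho_t\tilde x_t']\big)Q^{-1}
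+O_p(\eta^2).
\]
\end{lem}
\begin{proof}
By Lemma \ref{lem:moments}, $E_T[x_tx_t']=Q+O_p(\eta)$. This matrix is
therefore invertible with probability approaching 1, with inverse
$Q^{-1}+O_p(\eta)$. By the same lemma,
\begin{align*}
E_T[(\xi_t+\tau\rho_t)x_t']
&=E_T[\xi_t\tilde x_t']+\tau E_T[\rho_t\tilde x_t'+\xi_t\dot x_t']
+\tau^2E_T[\rho_t\dot x_t']\\
&=E_T[\xi_t\tilde x_t']+\tau E[\rho_t\tilde x_t']+O_p(\tau T^{-1/2}+\tau^2),
\end{align*}
and the whole expression is $O_p(\eta)$ because $E[\xi_t\tilde x_t']=0$.
Multiply the two expansions to obtain
$\hat B-B=E_T[(\xi_t+\tau\rho_t)x_t']\,E_T[x_tx_t']^{-1}$.
\end{proof}

\end{document}
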